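\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Hermitian perturbations that keep the number of\\
distinct eigenvalues small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farrell showed that an update of rank $r$ multiplies the number of distinct
eigenvalues of a diagonalizable matrix by at most $r+1$. We prove a converse. If a
Hermitian update obeys this bound for every real diagonal matrix, then it is
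diagonal plus rank at most $r$, apart from a number of rows and columns polynomial
in $r$. This follows from a structure theorem for Hermitian matrices whose
principal submatrices each have at most $K$ distinct eigenvalues. Up to a
permutation, such a matrix is block diagonal plus low rank, with the block sizes
and the rank bounded by a polynomial in $K$. No bound depends on the order of the
matrix or on the size of its entries. As an application, we determine the
hereditary classes of graphs with a bounded number of distinct adjacency
eigenvalues.
\end{abstract}

\noindent\textbf{Key words.} distinct eigenvalues, low rank perturbation, principal
submatrices, hereditary graph classes.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15B57, 05C50

\section{Distinct eigenvalues of principal submatrices}

Write $\Lambda(A)$ for the set of eigenvalues of $A$. Farrell \cite{farrell} proved
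that
\begin{equation}\label{eq:farrell}
|\Lambda(A+B)|\le(\rank B+1)\,|\Lambda(A)|
\end{equation}
when $A$ is diagonalizable, with an extra term when it is not. The bound has since
been refined \cite{wangwu,xu}, and the Jordan structures and spectra that an update
of given rank can produce are known \cite{glebsky,merzel,thompson}. These results
all pass from the rank to the spectrum. We ask the opposite question: if $B$
creates few distinct eigenvalues for every $A$ with a given eigenbasis, must low
rank be the reason? Earlier work relating few distinct eigenvalues to the entries
of a matrix looks for one matrix with a given pattern \cite{barrett}, or for one
large principal submatrix \cite{misra}, and we know of no earlier converse to
\eqref{eq:farrell}. We prove one for Hermitian matrices in
Theorem~\ref{thm:converse}. A diagonal $A$ with widely separated entries decouples
$B$ into principal submatrices, so we study these first.

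Rows and columns are indexed by a finite set $V$. We write $B[S,T]$ for the
submatrix with rows $S$ and columns $T$, and $B[S]=B[S,S]$. The empty matrix has no
eigenvalues. The \emph{graph} of a Hermitian matrix $M$ joins $u\ne v$ when
$M_{uv}\neq0$, and the \emph{blocks} of $M$ are the vertex sets of its connected
components.

\begin{definition}[Hereditary eigenvalue count]
The hereditary eigenvalue count of $B$ is
\[
h(B)=\max_{S\subseteq V}|\Lambda(B[S])|.
\]
\end{definition}

\begin{definition}[Principal spectrum]
The principal spectrum of $M$ is
\[
\Sigma(M)=\bigcup_{S\subseteq V}\Lambda(M[S]).
\]
\end{definition}

\begin{remark}
A direct sum of any number of copies of a few small matrices has a small principal
spectrum. Applying \eqref{eq:farrell} to each principal submatrix gives, for
Hermitian $M$ and $L$,
\begin{equation}\label{eq:product}
h(M+L)\le(\rank L+1)\,|\Sigma(M)|.
\end{equation}
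\end{remark}

Our main theorem says that every Hermitian matrix with small $h$ arises in this
way.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $K\ge2$ be an
integer and let $B$ be Hermitian with $h(B)\le K$. Then there are a set
$U\subseteq V$ with $|V\setminus U|\le K^c$ and Hermitian matrices $M,L$ such that
\begin{equation}\label{eq:sum}
B[U]=M+L,\qquad |\Sigma(M)|+\rank L\le K .
\end{equation}
Every block of $M$ has at most $64K^6$ elements.
\end{theorem}

The exponent $c$ given by the proof is large, and we have not tried to reduce it.
The proof first partitions $V$ into classes on which $B$ is scalar plus low rank.
It then shows that $B$ is sparse plus low rank, that the sparse part has small
blocks after a few deletions, and that further deletions give the bound in
\eqref{eq:sum}.

Throughout, $K\ge2$ is an integer, $d=K(K+1)$, and $K^{O(1)}$ denotes a quantity
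bounded by a fixed power of $K$. When the matrix $B$ is understood, $m_\lambda(S)$
is the multiplicity of $\lambda$ as an eigenvalue of $B[S]$. By interlacing,
\begin{equation}\label{eq:lip}
|m_\lambda(S)-m_\lambda(T)|\le|S\sd T|,
\end{equation}
where $\sd$ is the symmetric difference. For finite $\Gamma\subset\mathbb R$, put
$\ell(B,\Gamma)=\max_S\sum_{\lambda\notin\Gamma}m_\lambda(S)$. A Hermitian update
$L$ changes each multiplicity by at most $\rank L$, which is the observation
behind \eqref{eq:farrell}. Hence
\begin{equation}\label{eq:ell}
\ell(B+L,\Gamma)\le\ell(B,\Gamma)+|\Gamma|\rank L .
\end{equation}

\subsection{Multiplicities as functions of the index set}

Every real function on the subsets of $V$ has a unique expansion
$f(S)=\sum_{T\subseteq S}c_T$. If $f\ne0$, its \emph{degree} is the largest $|T|$
with $c_T\ne0$, and the sets $T$ attaining it are its \emph{leading sets}. The
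degree of a product is at most the sum of the degrees, and fixing the membership of
some indices does not raise the degree. Fixing all indices outside a leading set
$Z$ leaves $c_Z$ unchanged. This gives an observation of Nisan and Smolensky (see
\cite{buhrman}):
\begin{equation}\label{eq:leading}
\text{if $Z$ is a leading set of $f$, then for each $S$ there is $Y\subseteq Z$ with
$f(S\sd Y)\ne0$.}
\end{equation}
In particular, a nonzero $f$ is nonzero on some set of size at most $\deg f$.

The next two lemmas come from the analysis of Boolean functions. The first uses
Markov's inequality in the manner of Nisan and Szegedy \cite{nisan}. Its present
form, and the argument for the second, are those of Kothari, Kovacs-Deak, Wang and
Yang \cite{kothari}.

\begin{lemma}\label{lem:markov}
Let $f\neq0$ have degree at most $e$, and let $|f|$ attain its maximum at $S$. If
$Y_1,\dots,Y_b$ are pairwise disjoint and $f(S\sd Y_i)=0$ for all $i$, then
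$b\le2e^2$.
\end{lemma}

\begin{proof}
Starting from $S$, switch each $Y_i$ independently with probability $x$. The
expected value of $f$ is a polynomial $\phi(x)$ of degree at most $e$, with
$|\phi|\le|f(S)|$ on $[0,1]$ and $\phi'(0)=-bf(S)$. Markov's inequality for
polynomials gives $|\phi'(0)|\le2e^2|f(S)|$.
\end{proof}

Say that $f$ \emph{vanishes off} $Q$ if $f(S)=0$ for every $S$ disjoint from $Q$.

\begin{lemma}\label{lem:prime}
If $f_1\cdots f_t=0$ and the degrees of the factors sum to at most $e$, then some
factor vanishes off a set of size at most $2e^4$.
\end{lemma}

\begin{proof}
Suppose that no factor is zero. Let $j$ be least with $f_1\cdots f_j=0$, put
$f=f_1\cdots f_{j-1}$, and let $S$ maximize $|f|$. Then $f_j(S)=0$, so $f_j$ is not
constant. Take a maximal family of pairwise disjoint leading sets of $f_j$. By
\eqref{eq:leading}, each contains a set $Y$ with $f_j(S\sd Y)\ne0$, and hence with
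$f(S\sd Y)=0$. By Lemma~\ref{lem:markov}, the union of the family has at most
$2e^3$ elements. It meets every leading set of $f_j$, so removing it from $V$
either makes $f_j$ zero or lowers its degree. After at most $e$ such removals some
factor is zero.
\end{proof}

We apply these lemmas to the classical Hankel determinants of power sums. For
Hermitian $B$ and real $\lambda$, let
\[
\Delta_j(S)=\det\big[\tr B[S]^{a+b}\big]_{a,b=0}^{j-1},\qquad
\Delta_{j,\lambda}(S)=\det\big[\tr (B[S]-\lambda I)^{a+b}\big]_{a,b=1}^{j},
\]
with $\Delta_{0,\lambda}=1$. Expansion in closed walks shows that the trace of an
$a$th power has degree at most $\max(a,1)$ as a function of $S$. Thus
\begin{equation}\label{eq:degrees}
\deg\Delta_j\le j(j-1)+1,\qquad \deg\Delta_{j,\lambda}\le j(j+1),
\end{equation}
and both are at most $d$ when $j\le K$. Let $\delta(X)$ be the squared Vandermonde
determinant of a finite set $X\subset\mathbb R$. The Cauchy--Binet formula gives
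\begin{equation}\label{eq:binet}
\Delta_j(S)=\sum_{\substack{X\subseteq\Lambda(B[S])\\|X|=j}}
\delta(X)\prod_{\mu\in X}m_\mu(S),\qquad
\Delta_{j,\lambda}(S)=\sum_{\substack{X\subseteq\Lambda(B[S])\setminus\{\lambda\}\\|X|=j}}
\delta(X\cup\{\lambda\})\prod_{\mu\in X}m_\mu(S).
\end{equation}
All terms are positive, so each sum vanishes exactly when it is empty.

Call $S$ \emph{full} if $|\Lambda(B[S])|=h(B)$. Call $\lambda$ \emph{heavy} if
$m_\lambda(S)>d$ for some $S$.

\begin{lemma}\label{lem:heavy}
Let $B$ be Hermitian with $1\le k=h(B)\le K$, and let $\Gamma$ be its set of heavy
numbers. Then $|\Gamma|\le K$ and $\ell(B,\Gamma)\le Kd$. Moreover,
\begin{equation}\label{eq:ratio}
\Delta_k(S)=m_\lambda(S)\,\Delta_{k-1,\lambda}(S)
\qquad\text{for all $\lambda\in\Gamma$ and $S\subseteq V$.}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:binet}, $\Delta_{k,\lambda}(T)\ne0$ exactly when $T$ is full and
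$m_\lambda(T)=0$. If $m_\lambda(S)>d$, then \eqref{eq:lip} gives
$\Delta_{k,\lambda}(S\sd Y)=0$ whenever $|Y|\le d$. By \eqref{eq:leading},
$\Delta_{k,\lambda}$ is then identically zero. Thus $\Gamma\subseteq\Lambda(B[T])$
for every full $T$, and $|\Gamma|\le K$. Each $B[S]$ has at most $K$ distinct
eigenvalues outside $\Gamma$, each of multiplicity at most $d$, so
$\ell(B,\Gamma)\le Kd$.

Let $\lambda\in\Gamma$. If $m_\lambda(S)=0$, then $S$ is not full and both sides of
\eqref{eq:ratio} vanish. If $m_\lambda(S)>0$ and $S$ is not full, the sums for
$\Delta_k(S)$ and $\Delta_{k-1,\lambda}(S)$ are both empty. If $S$ is full, each
sum has one term, and their ratio is $m_\lambda(S)$.
\end{proof}

\subsection{A partition into nearly scalar classes}

\begin{proposition}\label{prop:partition}
Let $B$ be Hermitian with $h(B)\le K$. Then $V$ has a partition into $K^{O(1)}$
classes such that each class $C$ satisfies $\rank(B[C]-\lambda I)\le2d$ for some
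real $\lambda$ depending on $C$.
\end{proposition}

\begin{proof}
A single index is an admissible class, so we may discard $K^{O(1)}$ indices. Put
\[
t=4dK+2,\qquad a=2K(6d)^4,\qquad e=(t+3)d,\qquad b=t(a+1)+4e^4 .
\]

\emph{Step 1: making full sets plentiful.} Let $k=h(B)$. If some set of at most $b$
indices meets every leading set of $\Delta_k$, discard it. This either lowers $k$,
or keeps $k$ and lowers $\deg\Delta_k$. As long as $V\neq\emptyset$ we have
$1\le k\le K$ and $1\le\deg\Delta_k\le d$, so the step can be repeated at most $Kd$
times. We may therefore assume that $V\ne\emptyset$ and that no such set exists.

Let $k$ and $\Gamma$ refer to the remaining matrix, and put
$g_\lambda=\Delta_{k-1,\lambda}$ for $\lambda\in\Gamma$. By \eqref{eq:ratio}, both
$g_\lambda$ and $g_\lambda m_\lambda$ have degree at most $d$. Any set $Q$ with
$|Q|\le b$ misses a leading set of $\Delta_k$. Hence \eqref{eq:leading} and
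\eqref{eq:ratio} show that
\begin{equation}\label{eq:robust}
\text{if $J\subseteq Q$ and $|Q|\le b$, then $g_\lambda(S\cup J)\ne0$ for some $S$
disjoint from $Q$.}
\end{equation}

\emph{Step 2: the effect of one index.} Fix $u\in V$ and $\lambda\in\Gamma$. On the
subsets $S$ of $V\setminus\{u\}$, consider the three functions
\begin{equation}\label{eq:three}
g_\lambda(S)\,g_\lambda(S\cup\{u\})\,
\big(m_\lambda(S\cup\{u\})-m_\lambda(S)-\tau\big),\qquad\tau=-1,0,1 .
\end{equation}
Each has degree at most $2d$, and their product is zero by \eqref{eq:lip}. By
Lemma~\ref{lem:prime}, there is a value $\tau=\tau_\lambda(u)$ for which
\eqref{eq:three} vanishes off a set of size at most $2(6d)^4$. Let
$Q_u\subseteq V\setminus\{u\}$ be the union of these sets over $\lambda\in\Gamma$,
so that $|Q_u|\le a$.

Call $J$ \emph{free} if $Q_u\cap J=\emptyset$ for all $u\in J$. In the graph
joining each $u$ to the elements of $Q_u$, every subgraph has average degree at
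most $2a$. Greedy colouring therefore partitions $V$ into at most $2a+1$ free sets.

\emph{Step 3: these effects add on free sets.} Let $J$ be free with $|J|=j\le t$,
and let $\lambda\in\Gamma$. We claim that some $S$ disjoint from $J$ satisfies
\begin{equation}\label{eq:additive}
|S|\le2d,\qquad m_\lambda(S\cup J)-m_\lambda(S)=\sum_{u\in J}\tau_\lambda(u).
\end{equation}
Take a chain $\emptyset=J_0\subset\dots\subset J_j=J$ with $|J_i|=i$, and let
$Q=J\cup\bigcup_{u\in J}Q_u$. On the subsets of $V\setminus Q$, define
\[
f_i(S)=g_\lambda(S\cup J_i),\qquad
F(S)=f_0(S)f_j(S)\Big(m_\lambda(S\cup J)-m_\lambda(S)-\sum_{u\in J}\tau_\lambda(u)\Big).
\]
If every $f_i(S)$ is nonzero, Step 2 applies at each link of the chain, and summing
gives $F(S)=0$. Thus $Ff_0\cdots f_j=0$. Since $\deg F\le2d$, the degrees sum to at
most $e$. By Lemma~\ref{lem:prime}, one of the factors becomes zero after we
enlarge $Q$ by at most $2e^4$ indices. By \eqref{eq:robust}, that factor is $F$.

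If $f_0f_j$ also vanished off the enlarged $Q$, a second such enlargement would
make $f_0$ or $f_j$ zero. We would still have $|Q|\le b$, contradicting
\eqref{eq:robust}. So $f_0(S)f_j(S)\neq0$ for some $S$ disjoint from $Q$, and by
\eqref{eq:leading} we may take $|S|\le2d$. Then $F(S)=0$ gives \eqref{eq:additive}.

\emph{Step 4: the classes.} Let $C$ be one of the free sets in the partition from
Step 2, and put $C_\lambda=\{u\in C:\tau_\lambda(u)=1\}$ for $\lambda\in\Gamma$. If
$J\subseteq C_\lambda$ and $|J|\le t$, then \eqref{eq:additive} gives
\[
\rank(B[J]-\lambda I)\le\rank(B[S\cup J]-\lambda I)=\rank(B[S]-\lambda I)\le2d .
\]
A minor of order $2d+1$ involves at most $4d+2\le t$ indices. Hence
$\rank(B[C_\lambda]-\lambda I)\le2d$.

Now let $J\subseteq C\setminus\bigcup_\lambda C_\lambda$ with $|J|\le t$. For
$\lambda\in\Gamma$, \eqref{eq:lip} and \eqref{eq:additive} give
\[
m_\lambda(J)\le m_\lambda(S\cup J)+|S|\le m_\lambda(S)+|S|\le4d .
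\]
The other multiplicities are at most $d$, so $|J|\le4dK<t$. Thus fewer than $t$
elements of $C$ lie in no $C_\lambda$. Discard them, and shrink the sets
$C_\lambda$ to make them disjoint.
\end{proof}

\subsection{Sparse plus low rank}

The next statement says that $B$ is far from rigid in the sense of Valiant
\cite{valiant}.

\begin{proposition}\label{prop:sparse}
Let $B$ be Hermitian with $h(B)\le K$. There is a Hermitian $R$ with $K^{O(1)}$
nonzero entries in each row such that $\rank(B-R)=K^{O(1)}$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the set of heavy numbers of $B$. Fix a class $C$ from
Proposition~\ref{prop:partition}, with its number $\lambda$, and let $B'$ be $B$
with $B[C]$ replaced by $\lambda I$. By Lemma~\ref{lem:heavy} and \eqref{eq:ell},
$\ell(B',\Gamma)\le3Kd$. Put $p=6Kd+1$ and $w=2Kp$. Call a set of rows of
$W=B[V\setminus C,C]$ \emph{spread} if every nontrivial linear combination of them
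has at least $w$ nonzero entries. We claim that no set of $p$ rows is spread.

Suppose that $P$ is such a set. Its rows remain independent when fewer than $w$
columns are removed. So there are disjoint $p$-element sets
$J_1,\dots,J_{2K}\subseteq C$ for which each $W_j=B[P,J_j]$ is invertible. Let
$H_j=B'[P\cup J_1\cup\dots\cup J_j]$, and let $\theta_i(j)$ be its $i$th largest
eigenvalue, for $1\le i\le p$. The matrix $H_1-\lambda I$ is invertible and has a
zero principal submatrix of order $p$. By interlacing,
$\theta_i(j)\ge\theta_i(1)>\lambda$.

For $z>\lambda$, the part of $H_j-zI$ indexed by $J_1\cup\dots\cup J_j$ is negative
definite, with Schur complement
\[
F_j(z)=B[P]-zI+\frac{W_1W_1^*+\dots+W_jW_j^*}{z-\lambda}.
\]
So $F_j(z)$ and $H_j-zI$ have the same numbers of positive and of zero eigenvalues.
At $z=\theta_i(j)$, the matrix $F_j(z)$ has at least $i$ nonnegative eigenvalues.
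Since $F_{j+1}(z)-F_j(z)$ is positive definite, $F_{j+1}(z)$ has at least $i$
positive ones. Therefore
\[
\theta_i(1)<\theta_i(2)<\dots<\theta_i(2K).
\]
For each $i$, at least $K$ of these numbers lie outside $\Gamma$. The $2K$ matrices
$H_j$ thus have at least $pK>2K\cdot3Kd$ eigenvalues outside $\Gamma$ in total,
counted with multiplicity. This contradicts $\ell(B',\Gamma)\le3Kd$ and proves the
claim.

A maximal spread set, possibly empty, therefore has fewer than $p$ rows. By
maximality, every row of $W$ differs in fewer than $w$ entries from a combination
of them. Hence $B[V,C]$ is the sum of a matrix of rank at most $p+2d$ and a matrix
with at most $w$ nonzero entries per row. Doing this for every class gives
$B=R_0+L_0$, where $\rank L_0\le r_0=K^{O(1)}$ and each row of $R_0$ has at most
$w_0=K^{O(1)}$ nonzero entries.

It remains to make $R_0$ Hermitian. The matrix $E=R_0-R_0^*=L_0^*-L_0$ has rank at
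most $2r_0$. Suppose that it has $\nu$ nonzero entries, no two in the same row or
column. Arrange them on the diagonal of a $\nu\times\nu$ submatrix. This submatrix
has at most $2w_0\nu$ nonzero entries, so the graph of its off-diagonal entries has
average degree at most $4w_0-2$. By Tur\'an's theorem it contains an invertible
diagonal submatrix of order at least $\nu/(4w_0)$. Thus $\nu\le8w_0r_0$. By
K\H{o}nig's theorem, there is a set $X$ of at most $8w_0r_0$ indices whose rows and
columns contain all nonzero entries of $E$. Let $R$ be $R_0$ with these rows and
columns set to zero. Then $R$ is Hermitian and $\rank(B-R)\le r_0+2|X|$.
\end{proof}

\subsection{The size of the blocks}

We use the following result of Fox, Loh and Sudakov \cite[Lemma 1]{fox}. Consider a
bipartite graph in which every right vertex $i$ has a weight $w_i\ge0$ and at least
one neighbour. Then there are sets $Y$ of left vertices and $J$ of right vertices
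such that each $i\in J$ has exactly one neighbour in $Y$, and
$\sum_{i\in J}\sqrt{w_i}\ge(\sum_i w_i)^{1/2}$. They use this to find induced trees
in triangle-free graphs. In an arbitrary graph, their induction gives the
following.

\begin{lemma}\label{lem:geodesic}
Let $v$ be a vertex of a connected graph on $n+1$ vertices. There is a set
$T\ni v$ with $|T|\ge1+\sqrt n$ such that, in the subgraph induced by $T$, every
vertex is joined to $v$ by exactly one shortest path.
\end{lemma}

\begin{proof}
Use induction on $n$, and let $N$ be the set of neighbours of $v$. If
$|N|\ge\sqrt n$, take $T=N\cup\{v\}$. This covers $n\le1$. Otherwise, let $V_i$ be
the components left after removing $N\cup\{v\}$. Apply the quoted result with $N$
on the left and the $V_i$, weighted by size, on the right. Each $V_i$ with $i\in J$
has exactly one neighbour $y_i$ in $Y$. Induction applied to $V_i\cup\{y_i\}$ and
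the vertex $y_i$ gives a set $T_i$. Put $T=\{v\}\cup\bigcup_{i\in J}T_i$. A path in
$T$ can leave $T_i\setminus\{y_i\}$ only through $y_i$, which is adjacent to $v$.
So shortest paths to $v$ are unique. Finally,
$|T|\ge2+\sqrt{n-\sqrt n}\ge1+\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:blocks}
If $M$ is Hermitian and $|\Sigma(M)|\le K$, then every block of $M$ has at most
$64K^6$ elements.
\end{proposition}

\begin{proof}
Take a block of size $n+1$, an index $v$ in it, and $T$ as in
Lemma~\ref{lem:geodesic}. Put $T'=T\setminus\{v\}$, and let multiplicities refer to
$M$. For $\lambda\in\Sigma(M)$ and $S\subseteq T'$, let
\[
\phi_\lambda(S)=m_\lambda(S\cup\{v\})-m_\lambda(S)\in\{-1,0,1\}.
\]
We have $m_\lambda(S)=\tr p_\lambda(M[S])$, where $p_\lambda$ is the Lagrange
polynomial of $\lambda$ for the nodes $\Sigma(M)$. Hence
$\deg\phi_\lambda\le K-1$. The indicator function of the condition
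$\phi_\lambda(S)=\phi_\lambda(T')$ is a quadratic in $\phi_\lambda$, and it is
maximal at $T'$. By Lemma~\ref{lem:markov}, at most $8(K-1)^2$ elements $u\in T'$
satisfy
\begin{equation}\label{eq:sensitive}
\phi_\lambda(T'\setminus\{u\})\ne\phi_\lambda(T').
\end{equation}

We show that every $u\in T'$ satisfies \eqref{eq:sensitive} for some $\lambda$. Let
$\chi_S$ be the characteristic polynomial of $M[S]$, and let
$G(z)=(zI-M[T])^{-1}$. If $u$ is at distance $j$ from $v$ in $T$, then
$(M[T]^j)_{vu}$ is the product of the entries along the unique shortest path, and
so is nonzero. Expansion at infinity shows that $G_{vu}$, and likewise $G_{uv}$, is
a nonzero rational function. Jacobi's identity for minors of the inverse gives
\[
\chi_{T'}\,\chi_{T\setminus\{u\}}-\chi_T\,\chi_{T'\setminus\{u\}}
=\chi_T^2\,G_{uv}G_{vu}\neq0 .
\]
Thus $\chi_T/\chi_{T'}\ne\chi_{T\setminus\{u\}}/\chi_{T'\setminus\{u\}}$. The two
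sides are $\prod_\lambda(z-\lambda)^{\phi_\lambda(S)}$ for $S=T'$ and
$S=T'\setminus\{u\}$, so \eqref{eq:sensitive} holds for some $\lambda$. It follows
that $\sqrt n\le|T'|\le8K(K-1)^2<8K^3$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: small blocks.} Let $\Gamma$ be the set of heavy numbers of $B$, and
take $R$ from Proposition~\ref{prop:sparse}. By Lemma~\ref{lem:heavy} and
\eqref{eq:ell}, $\ell(R,\Gamma)=K^{O(1)}$. Call $S$ \emph{bad} if $|S|\le64K^6+1$
and $R[S]$ has an eigenvalue outside $\Gamma$. Take a maximal family of disjoint
bad sets, no two of them joined by an edge in the graph of $R$. On their union $R$
is a direct sum, so the family has at most $\ell(R,\Gamma)$ members. Delete these
sets and all their neighbours, which is $K^{O(1)}$ indices in total.

The remaining set $U_0$ contains no bad set. Put $M=R[U_0]$. A block of $M$ with
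more than $64K^6$ elements would contain a connected set $S$ of size $64K^6+1$. As
no subset of $S$ is bad, we would have $\Sigma(M[S])\subseteq\Gamma$, contradicting
Proposition~\ref{prop:blocks}. So all blocks have at most $64K^6$ elements. No
subset of a block is bad, and hence $\Sigma(M)\subseteq\Gamma$. The matrix
$L=B[U_0]-M$ has rank $K^{O(1)}$.

\emph{Step 2: the choice of $U$.} Write $L=X^*Y$, where $X$ and $Y$ have $\rho$
rows and $1\le\rho=K^{O(1)}$. Let $X_S$ and $Y_S$ consist of the columns in $S$,
and put $\Phi_S(z)=Y_S(zI-M[S])^{-1}X_S^*$. Then
\begin{equation}\label{eq:det}
\det(zI-B[S])=\det(zI-M[S])\,\det(I-\Phi_S(z)).
\end{equation}
If no block of $M$ meets both $S$ and $T$, then $\Phi_{S\cup T}=\Phi_S+\Phi_T$.
Each $\Phi_S$ lies in the complex vector space $\mathcal R(\Gamma)$ of functions
$\sum_{\lambda\in\Gamma}C_\lambda/(z-\lambda)$ with $\rho\times\rho$ coefficients,
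whose dimension is at most $\kappa=K\rho^2$. For a union $U$ of blocks, let
$\mathcal W(U)$ be the span of the $\Phi_{\{u\}}$ with $u\in U$. Put
\[
e=2K\rho(\rho+1),\qquad b=K(\rho+1)+e\kappa .
\]
Start with $U=U_0$. As long as deleting at most $b$ blocks lowers
$|\Sigma(M[U])|+\dim\mathcal W(U)$, delete them. This happens at most $K+\kappa$
times, so it removes $K^{O(1)}$ indices. For the final $U$, write
$\Sigma=\Sigma(M[U])$, $\mathcal W=\mathcal W(U)$ and $r=\rank L[U]$. We will show
that $|\Sigma|+r\le K$, so that $M[U]$ and $L[U]$ are as required. We may assume
that $r\ge1$.

Neither $\Sigma$ nor $\mathcal W$ changes when at most $b$ blocks are removed. We
can therefore make the following choices greedily inside $U$. First, for each
$\lambda\in\Sigma$, choose $\rho+1$ subsets of blocks on which $M$ has the
eigenvalue $\lambda$, using a new block each time. Let $S_0$ be the union of all of
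them. Next, choose sets $Z_1,\dots,Z_e$ of size at most $\kappa$ such that
$\{\Phi_{\{u\}}:u\in Z_i\}$ spans $\mathcal W$ for each $i$, and no block meets two
of $S_0,Z_1,\dots,Z_e$.

\emph{Step 3: from subsets to a linear space.} Let
$\pi(z)=\prod_{\lambda\in\Sigma}(z-\lambda)$. For $\Phi\in\mathcal R(\Sigma)$, put
\[
p_\Phi=\pi\det(\pi I-\pi\Phi).
\]
This is a monic polynomial in $z$ of degree $n_0=|\Sigma|(\rho+1)$, and its
coefficients are polynomials of degree at most $\rho$ in $\Phi$. We claim that
\begin{equation}\label{eq:allroots}
\text{$p_\Phi$ has at most $K$ distinct roots for every
$\Phi\in\Phi_{S_0}+\mathcal W$.}
\end{equation}

Suppose first that $\Phi=\Phi_S$, where $S$ consists of $S_0$ and at most one
element from each $Z_i$. Every $\lambda\in\Sigma$ has multiplicity greater than
$\rho$ in $M[S]$, and so is an eigenvalue of $B[S]$. By \eqref{eq:det}, so is every
root of $p_\Phi$ outside $\Sigma$. The claim holds in this case because
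$h(B)\le K$.

If $p_\Phi$ has $k$ distinct roots, the Sylvester matrix of $p_\Phi$ and $p_\Phi'$,
which has order $2n_0-1$, has rank $n_0-1+k$. The condition $k\le K$ is therefore
the vanishing of certain minors, each a polynomial of degree at most $e$ in $\Phi$.
Let $\psi(\Psi)$ be one of them, evaluated at $\Phi_{S_0}+\Psi$ with
$\Psi\in\mathcal W$. Suppose that $\psi$ is nonzero, of degree $j\le e$. Since
$\psi(0)=0$, we have $j\ge1$. Let $\hat\psi$ be the symmetric $j$-linear form of
its part of degree $j$. For $u_i\in Z_i$, polarization and the previous paragraph
give
\[
j!\,\hat\psi(\Phi_{\{u_1\}},\dots,\Phi_{\{u_j\}})
=\sum_{J\subseteq\{1,\dots,j\}}(-1)^{j-|J|}\,
\psi\Big(\sum_{i\in J}\Phi_{\{u_i\}}\Big)=0 .
\]
Each argument ranges over a spanning set of $\mathcal W$, so $\hat\psi=0$. This
contradiction proves \eqref{eq:allroots}.

\emph{Step 4: counting roots.} As $L[U]$ is Hermitian of rank $r$, there is
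$Z\subseteq U$ of size $r$ with $L[Z]$ invertible. There is then a complex matrix
$D=\diag(s_u)_{u\in Z}$ such that $DL[Z]$ has $r$ distinct nonzero eigenvalues
\cite{choi}. Indeed, $\det(\zeta I-DL[Z])$ has degree at most one in each $s_u$, so
a repeated factor of it involves only $\zeta$. Setting $D=0$ shows that such a
factor is a power of $\zeta$, which is impossible as $\det L[Z]\ne0$. The
discriminant in $\zeta$ is thus nonzero, and a generic $D$ will do.

Take $\Phi=\Phi_{S_0}+t\sum_{u\in Z}s_u\Phi_{\{u\}}$. As $t\to\infty$,
\[
\det(I-\Phi(t\zeta))\longrightarrow\det(I-\zeta^{-1}Y_ZDX_Z^*)
=\det(I-\zeta^{-1}DL[Z]),
\]
locally uniformly in $\zeta\ne0$. By Hurwitz's theorem, for large $t$ the
polynomial $p_\Phi$ has $r$ distinct roots whose moduli tend to infinity. It also
vanishes on $\Sigma$. Now \eqref{eq:allroots} gives $|\Sigma|+r\le K$.
\end{proof}

\begin{corollary}\label{cor:whole}
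Let $B$ be Hermitian with $h(B)\le K$. Then $B=M+L$, where $M$ and $L$ are
Hermitian, $|\Sigma(M)|\le K$, the blocks of $M$ have at most $64K^6$ elements, and
$\rank L\le K+2K^c$.
\end{corollary}

\begin{proof}
Extend the matrix $M$ of Theorem~\ref{thm:main} by a direct summand $\lambda I$ on
$V\setminus U$, with $\lambda\in\Sigma(M)$, or with $\lambda=0$ if $U$ is empty.
\end{proof}

Together with \eqref{eq:product}, this shows that $h(B)$ and the least value of
$|\Sigma(M)|+\rank L$ over Hermitian decompositions $B=M+L$ are each bounded by a
polynomial in the other.

\begin{remark}\label{rem:sharp}
The bound $K$ in \eqref{eq:sum} cannot be lowered. Let $B$ be the direct sum of
$K-1$ all-ones matrices of large order. It has rank $K-1$, so $h(B)\le K$. Given a
decomposition as in Theorem~\ref{thm:main}, choose $u_i,v_i\in U$ from the $i$th
summand, all in different blocks of $M$. The submatrix of $L$ with rows $u_i$ and
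columns $v_i$ is the identity. So $\rank L\ge K-1$, while $|\Sigma(M)|\ge1$.
\end{remark}

\section{Perturbations of diagonal matrices}

We return to the converse of \eqref{eq:farrell}. For Hermitian $B$, let $q(B,k)$ be
the largest value of $|\Lambda(A+B)|$ over real diagonal $A$ with
$|\Lambda(A)|\le k$.

Let $S_1,\dots,S_j$ partition $V$, let $E$ be diagonal with entry $i$ on $S_i$, and
let $H$ be Hermitian. By first order perturbation theory, the eigenvalues of $tE+H$
are $ti+\mu+o(1)$ as $t\to\infty$, where $\mu$ runs over the eigenvalues of
$H[S_i]$. Hence $|\Lambda(tE+H)|\ge\sum_i|\Lambda(H[S_i])|$ for large $t$. Take
first $H=B$, and then $H=A+B$ with $A$ diagonal and supported on a set $S$. For any
disjoint $S_1,\dots,S_j$ and any $S$, we obtain
\begin{equation}\label{eq:decouple}
\sum_{i=1}^j|\Lambda(B[S_i])|\le q(B,j+1),\qquad q(B[S],k)\le q(B,k+1).
\end{equation}
In particular, $h(B)\le q(B,2)$.

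\begin{lemma}\label{lem:lower}
Let $B$ be Hermitian and let $B[U]=M+L$ with $M,L$ Hermitian. Let $k\ge s\ge1$. If
$M$ has at least $\binom ks$ blocks of size at least $s$, then
\[
s\binom ks\le(\rank L+1)\,q(B,k+1).
\]
\end{lemma}

\begin{proof}
For each $s$-element set $T\subseteq\{1,\dots,k\}$, choose a connected $s$-element
set $C_T$ in a different block of $M$. Let $H_T$ be $M[C_T]$, reindexed by $T$, and
put
\[
f_T=\det\big(\diag(y_i)_{i\in T}-H_T\big),\qquad y_i=z-x_i .
\]
This polynomial is irreducible. To see this, note that it has degree one in each of
its variables $y_i$, so a factorization would split them into two nonempty groups.
For $i$ and $j$ in different groups, compare the coefficients of the monomials that
omit only $y_i$, only $y_j$, and only these two. With $H=H_T$, this gives
$H_{ii}H_{jj}-|H_{ij}|^2=H_{ii}H_{jj}$. So $H_{ij}=0$ for all such $i,j$,
contradicting connectedness.

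Different $f_T$ involve different sets of variables $y_i$. Their product is thus
squarefree in $\mathbb C[z,x_1,\dots,x_k]$ and monic in $z$, so its discriminant in
$z$ is nonzero at some real $x$. On $S=\bigcup_TC_T$, this $x$ defines a real
diagonal $A$ with $|\Lambda(A)|\le k$ and $|\Lambda(A+M[S])|=s\binom ks$. Apply
\eqref{eq:farrell} to the matrix $A+B[S]$ with update $-L[S]$, and then use
\eqref{eq:decouple}.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $K\ge2$ be an integer, and let $B$ be a Hermitian matrix such that
\[
|\Lambda(A+B)|\le K\,|\Lambda(A)|\qquad\text{for every real diagonal $A$.}
\]
Then there is a set $U$ with $|V\setminus U|=K^{O(1)}$ such that $B[U]=D+L$, where
$D$ is real diagonal and $|\Lambda(D)|+\rank L\le K$. In particular,
$\rank L\le K-1$.
\end{theorem}

\begin{proof}
Call $S$ \emph{rich} if $|\Lambda(B[S])|>K$, that is, if $\Delta_{K+1}(S)\ne0$. By
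\eqref{eq:leading} and \eqref{eq:degrees}, every rich set contains a rich set of
size at most $d+1$. If there are $j$ disjoint rich sets, then \eqref{eq:decouple}
gives $j(K+1)\le K(j+1)$, so $j\le K$. Delete a maximal disjoint family of rich
sets of size at most $d+1$. The remaining matrix has $h\le K$, and
Theorem~\ref{thm:main} gives $B[U]=M+L$ with $|\Sigma(M)|+\rank L\le K$. Note that
$\rank L\le K-1$.

Put $k=K^2+2$. If $M$ had $\binom k2$ blocks of size at least two,
Lemma~\ref{lem:lower} would give
\[
k(k-1)\le K^2(k+1)=(k-2)(k+1),
\]
which is false. These blocks therefore contain fewer than $64K^6\binom k2$ indices
in total. Deleting them leaves $M$ diagonal.
\end{proof}

By \eqref{eq:farrell}, every Hermitian matrix of rank $K-1$ satisfies the
hypothesis, and Remark~\ref{rem:sharp} shows that the rank $K-1$ in the conclusion
is optimal. So the theorem recovers the exact constant of \eqref{eq:farrell}.

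\begin{remark}
The deletion of indices cannot be avoided. Let $B$ be the direct sum of
$\lfloor K^2/2\rfloor$ copies of
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then
$q(B,k)\le\min\{k(k+1),K^2\}\le Kk$. Each copy contained in $U$ contributes at
least one to $\rank L$, so $|V\setminus U|\ge\lfloor K^2/2\rfloor-K+1$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:main} and \ref{thm:converse} do not extend to diagonalizable
matrices. Let $B=\left[\begin{smallmatrix}0&X\\0&I\end{smallmatrix}\right]$ with
$X$ of order $n$. Every principal submatrix of $B$ is idempotent, and
$|\Lambda(A+B)|\le2|\Lambda(A)|$ for all diagonal $A$. These matrices depend on
$n^2$ parameters, whereas those with bounded blocks plus bounded rank depend on
$O(n)$.
\end{remark}

Growth faster than linear is also explained by the blocks. For a family
$\mathcal B$ of Hermitian matrices, put $q(k)=\sup_{B\in\mathcal B}q(B,k)$.

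\begin{theorem}\label{thm:growth}
Let $\mathcal B$ be a family of Hermitian matrices of unbounded order with
$q(2)<\infty$. Then $q(k)=\Theta(k^s)$ for an integer $s\ge1$. This $s$ is the
least integer for which the members of $\mathcal B$ are within uniformly bounded
rank of Hermitian matrices with blocks of size at most $s$.
\end{theorem}

\begin{proof}
Here ``bounded'' means bounded over $\mathcal B$. Suppose first that each member
can be written as $M+L$, with $M$ Hermitian, blocks of size at most $s$, and
$|\Sigma(M)|$ and $\rank L$ bounded. For a block $C$ and a diagonal $A$, the
characteristic polynomial of $A[C]+M[C]$ is determined by $A[C]$ and the principal
minors of $M[C]$. Each such minor is a product of at most $s$ elements of
$\Sigma(M)$. So if $|\Lambda(A)|\le k$, only $O(k^s)$ characteristic polynomials
occur among the blocks. By \eqref{eq:farrell}, $q(k)=O(k^s)$.

Since $h(B)\le q(2)$, Corollary~\ref{cor:whole} writes each member as $M+L$ with
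$|\Sigma(M)|$, $\rank L$ and the block sizes bounded. Let $s$ be the largest
integer such that the number of blocks of size at least $s$ is unbounded. It exists
because the orders are unbounded. Lemma~\ref{lem:lower} gives $q(k)=\Omega(k^s)$.
Replacing each block of size greater than $s$ by its diagonal is a change of
bounded rank that does not enlarge $\Sigma(M)$. The first paragraph then gives
$q(k)=O(k^s)$.

Finally, suppose that each member is within bounded rank of a Hermitian $M'$ with
blocks of size at most $s'$. By \eqref{eq:farrell}, $h(M')$ is bounded. By
Lemma~\ref{lem:heavy}, each $M'$ has a set $\Gamma$ with $|\Gamma|$ and
$\ell(M',\Gamma)$ bounded. At most $\ell(M',\Gamma)$ blocks $C$ have
$\Sigma(M'[C])\not\subseteq\Gamma$. Replacing them by zero is a change of bounded
rank, after which $\Sigma(M')\subseteq\Gamma\cup\{0\}$. The first paragraph gives
$q(k)=O(k^{s'})$, so $s'\ge s$.
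\end{proof}

In particular, a bound $q(k)=o(k^2)$ already forces a linear bound of the form
\eqref{eq:farrell}.

\section{Application: hereditary classes of graphs}

Graphs with few distinct adjacency eigenvalues are abundant: every strongly regular
graph has at most three. A complete description becomes possible when the property
is required of a \emph{hereditary} class, meaning a class of finite simple graphs
closed under taking induced subgraphs.

A \emph{$p$-flip} of a graph is obtained as follows. Partition the vertices into at
most $p$ parts, choose some pairs of parts, possibly pairing a part with itself,
and exchange edges and nonedges between the two parts of each chosen pair.
Repeating the same operation restores the original graph.

\begin{theorem}
A hereditary class of graphs has a bounded number of distinct adjacency eigenvalues
if and only if there are $p$ and $s$ such that every graph in the class is a
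$p$-flip of a graph whose components have at most $s$ vertices. If the number of
distinct eigenvalues is at most $K$, where $K\ge2$, one can take $s=64K^6$.
\end{theorem}

\begin{proof}
Let $B$ be the adjacency matrix of such a flip. Let $L$ equal one on the chosen
pairs of parts and zero elsewhere, so that $\rank L\le p$. Then $M=B-L$ has entries
in $\{0,\pm1\}$ and blocks of size at most $s$. Hence $|\Sigma(M)|$ is bounded in
terms of $s$, and \eqref{eq:product} bounds $h(B)$.

Conversely, let $B$ be an adjacency matrix with $h(B)\le K$. Take $B=M+L$ from
Corollary~\ref{cor:whole}, and put $r=\rank L$ and $s=64K^6$. If $u$ and $v$ lie in
different blocks of $M$, then $L_{uv}=B_{uv}\in\{0,1\}$. Choose a set $Z$ of $r$
columns spanning the column space of $L$. A row of $L$ is determined by its entries
in these columns. Those entries are zeros and ones unless the row belongs to a
block meeting $Z$. So $L$ has at most $2^r+rs$ distinct rows.

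Partition the vertices according to their rows of $L$. Since $L$ is Hermitian, it
is constant on each pair of parts. Flip the pairs on which this constant is one.
The resulting graph has no edge between different blocks of $M$, so its components
have at most $s$ vertices.
\end{proof}

\end{document}
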